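\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\A}{\mathcal{A}}

\title{\bf A short proof of root-$n$ consistency\\ in matrix Poisson PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Virta and Artemiou that the moment estimators of matrix Poisson PCA are root-$n$ consistent. The proof consists of one moment identity and one application of Chebyshev's inequality. It treats all the estimators at once, uses no limit theorem and no differentiation, and gives an error bound for every sample size. The same argument covers the zero-inflated model. Joint limiting normality follows as a corollary, with a single formula for all the asymptotic covariances.
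\end{abstract}

\noindent{\it Keywords:} Poisson log-normal distribution, factorial moment, Kronecker model, Chebyshev's inequality

\section{Introduction}

Many studies record a whole table of counts for each observational unit, such as the abundance of a species by area and period. To reduce the dimension of such data, \citet{va21} introduced matrix Poisson principal component analysis (PCA), in which the counts are conditionally Poisson and their log-intensities follow a low-rank matrix normal model. Their main result, Theorem~1 of that paper, says that closed-form moment estimators recover the parameters at the rate $1/\sqrt{n}$. The journal version \citep{va23} states limiting normality. Our aim is to prove the theorem with as little machinery as possible.

The model belongs to the Poisson log-normal (PLN) family, see \citet{bulmer74} for the univariate case and \citet{ah89} for the multivariate case and its moment estimators. Moment methods for this family rest on the classical fact that the factorial moments of a mixed Poisson variable are the ordinary moments of its intensity, see, e.g., \citet{kp16}. We rely on the same fact.

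Two routes to the convergence rate are known to us. \citet{va21} compute three types of moments separately, apply the multivariate central limit theorem to the sample moments, and finish with the delta method for two nonlinear maps. For vector-valued data, \citet{xiao21} obtain polynomial tail bounds for the three types of sample moments. They carry these through the logarithm by the mean value theorem, after bounding the moments away from zero. Their argument can be adapted to matrices and is the closest to ours. In particular, the plan of replacing limit theorems by a moment inequality is already found there. Rates for related estimators in a PLN time series model were recently given by \citet{mks26}.

In this work, we shorten the argument through two observations. First, the logarithm of a factorial moment is a quadratic polynomial in the order of the moment, and the estimators are obtained by applying one fixed \textit{linear} map to the sample version of this function. Hence no cases need to be distinguished. Second, the error of a logarithm is determined by the \textit{relative} error of its argument, to which Chebyshev's inequality applies directly. Hence no derivatives or lower bounds on the moments are needed. The ingredients are all standard, and our contribution is the economy of their combination.

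Section~\ref{sec:notation} fixes the notation and lists the textbook facts we use. Section~\ref{sec:pca} describes the model and states the theorem and its corollary. Section~\ref{sec:sparse} treats zero-inflation, and Section~\ref{sec:discussion} compares the proof with its predecessors. The proofs are in Appendix~\ref{sec:proofs}.

\section{Notation and preliminaries}\label{sec:notation}

Let $p := p_1 p_2$. We index the coordinates of a vectorized $p_1 \times p_2$ matrix by the cells $a = (j,k)$ of the matrix, and denote by $e_a \in \mathbb{R}^p$ the corresponding standard basis vector. The largest absolute entry of an array is denoted by $\| \cdot \|_\infty$. For an integer $r \geq 0$ and a multi-index $\alpha \in \{0, 1, 2, \ldots\}^p$, the falling factorials of a scalar $u$ and of a vector $x \in \mathbb{R}^p$ are
\[
(u)_r := u (u-1) \cdots (u - r + 1), \qquad (x)_\alpha := \prod_a (x_a)_{\alpha_a},
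\]
with $(u)_0 := 1$. Since $(u)_r$ is monic of degree $r$, every polynomial in $x$ is a finite linear combination of the $(x)_\alpha$.

Besides Chebyshev's inequality, the main proof uses two formulas. If $u \sim \mathrm{Po}(\lambda)$, then $\E (u)_r = \lambda^r$. If $w \sim \mathcal{N}_p(m, \Sigma)$, where $\Sigma$ may be singular, then $\E \exp(\alpha' w) = \exp(\alpha' m + \alpha' \Sigma \alpha/2)$.

\section{Matrix Poisson PCA}\label{sec:pca}

\subsection{The model and the estimators}\label{subsec:model}

We recall the setting of \citet{va21}. Fix $\mu \in \mathbb{R}^{p_1 \times p_2}$ and $\tau > 0$. For $h = 1, 2$, let $U_h \in \mathbb{R}^{p_h \times d_h}$ have orthonormal columns and let $\Lambda_h$ be a positive definite diagonal $d_h \times d_h$ matrix with trace $p_h$. Thus $\Gamma_h := U_h \Lambda_h U_h'$ also has trace $p_h$. The latent $d_1 \times d_2$ matrix $Z$ satisfies $\mathrm{vec}(Z) \sim \mathcal{N}_{d_1 d_2}(0, \tau^2 \Lambda_2 \otimes \Lambda_1)$, and the observation $x = \mathrm{vec}(X)$ is generated by
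\begin{equation}\label{eq:model}
x_a \mid Z \sim \mathrm{Po}\{\exp(w_a)\} \ \text{ independently over } a, \qquad w := \mathrm{vec}(\mu + U_1 Z U_2').
\end{equation}
Here $w \sim \mathcal{N}_p(m, \Sigma)$ with $m := \mathrm{vec}(\mu)$ and $\Sigma = (\sigma_{ab}) := \tau^2 \Gamma_2 \otimes \Gamma_1$.

Given independent copies $x_1, \ldots, x_n$ of $x$, define the population and sample log-moments
\[
K(\alpha) := \log \E (x)_\alpha, \qquad K_n(\alpha) := \log \left\{ \frac{1}{n} \sum_{i=1}^n (x_i)_\alpha \right\}.
\]
For a real function $f$ of the multi-index and cells $a, b$, possibly equal, put
\[
D_{ab} f := f(e_a + e_b) - f(e_a) - f(e_b), \qquad L_a f := 2 f(e_a) - \tfrac{1}{2} f(2 e_a).
\]
Let $T(f)$ be the list $(S_1(f), S_2(f), t^2(f), M(f))$ given by
\begin{align*}
S_1(f)_{jk} &:= \frac{1}{p_2} \sum_{\ell=1}^{p_2} D_{(j,\ell)(k,\ell)} f, &
S_2(f)_{jk} &:= \frac{1}{p_1} \sum_{\ell=1}^{p_1} D_{(\ell,j)(\ell,k)} f, \\
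t^2(f) &:= \frac{\tr\, S_1(f)}{2 p_1} + \frac{\tr\, S_2(f)}{2 p_2}, &
M(f)_{jk} &:= L_{(j,k)} f.
\end{align*}
The estimators and their targets are
\[
\theta_n = (S_{n1}, S_{n2}, t_n^2, M_n) := T(K_n), \qquad \theta := (S_1, S_2, \tau^2, \mu),
\]
where $S_h := S_h(K)$. These are exactly the definitions of \citet{va21}. Their off-diagonal and diagonal formulas are both instances of $D_{ab}$, because $(x)_{e_a + e_b}$ equals $x_a x_b$ for $a \neq b$ and $x_a (x_a - 1)$ for $a = b$.

Let $\A$ be the finite set of multi-indices at which $T$ evaluates its argument. For every $n$, a sample moment can vanish, so that $K_n(\alpha) = -\infty$ for some $\alpha \in \A$. On that event the estimators may be given arbitrary values, and our results hold for any such choice.

\subsection{Root-$n$ consistency}

The error bound involves a single constant, the sum of the relative variances,
\[
V := \sum_{\alpha \in \A} v_\alpha, \qquad v_\alpha := \frac{\mathrm{Var}\{ (x)_\alpha \}}{\{ \E (x)_\alpha \}^2}.
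\]
The following statement contains both Theorem~1 of \citet{va21} and their Lemma~1, which identifies $S_1$ and $S_2$.

\begin{theorem}\label{theo:main}
In the model \eqref{eq:model}, we have $S_h = \tau^2 U_h \Lambda_h U_h'$ for $h = 1, 2$, the constant $V$ is finite, and
\begin{equation}\label{eq:bound}
\Prob ( \| \theta_n - \theta \|_\infty > 3 \varepsilon ) \leq \frac{4 V}{n \varepsilon^2} \qquad \text{for all } n \geq 1 \text{ and } 0 < \varepsilon \leq 1.
\end{equation}
In particular, $S_{n1} - S_1$, $S_{n2} - S_2$, $t_n^2 - \tau^2$ and $M_n - \mu$ are all $\mathcal{O}_p(1/\sqrt{n})$.
\end{theorem}

The bound has a simple interpretation. If every sample moment is within a factor $e^{\varepsilon}$ of its expectation, then every estimate is within $3 \varepsilon$ of its target, however small or large the moments are. The right-hand side of \eqref{eq:bound} bounds the probability that some sample moment is not.

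\subsection{Limiting distribution}

The original proof also gives limiting normality. Nothing is lost in this respect, since the central limit theorem can be added afterwards. For multi-indices $\alpha$ and $\beta$, define
\begin{equation}\label{eq:cov}
C(\alpha, \beta) := \sum_{\kappa} \binom{\alpha}{\kappa} \binom{\beta}{\kappa} \kappa! \, \exp \{ (\alpha - \kappa)' \Sigma (\beta - \kappa) - K(\kappa) \} - 1.
\end{equation}
The sum is over the multi-indices with $\kappa_a \leq \min(\alpha_a, \beta_a)$ for all $a$, and the binomial coefficients and the factorial are products over the cells.

\begin{corollary}\label{cor:normal}
In the model \eqref{eq:model}, $\sqrt{n} (\theta_n - \theta)$ converges in distribution to $T(G)$, where $G = (G(\alpha))_{\alpha \in \A}$ is a centered normal vector with the covariances $C(\alpha, \beta)$.
\end{corollary}

As an example, take $p_1 = p_2 = 1$ and write $\nu_r := \exp(r \mu + r^2 \tau^2/2)$. The asymptotic variance of $S_{n1}$ is then
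\[
C(2,2) - 4 C(1,2) + 4 C(1,1) = e^{4 \tau^2} - 4 e^{2 \tau^2} + 4 e^{\tau^2} - 1 + \frac{4 (e^{\tau^2} - 1)}{\nu_1} + \frac{2}{\nu_2},
\]
in agreement with the computation of this special case in Appendix~A of \citet{va21}.

\section{Extension to sparse data}\label{sec:sparse}

In the zero-inflated model of \citet{va21}, one observes $x_a = \xi_a y_a$. Here $y$ follows \eqref{eq:model}, and the variables $\xi_a \sim \mathrm{Ber}(\pi_a)$, $0 < \pi_a \leq 1$, are independent of each other and of $y$. Define $K$ and $K_n$ from these observations. The probability $\pi_a$ is estimated by $\exp(B_a K_n)$, where
\[
B_a f := 3 f(e_a) - 3 f(2 e_a) + f(3 e_a).
\]
The other estimators and their targets are obtained from Section~\ref{subsec:model} by replacing $L_a$ and $D_{aa}$ with
\begin{align*}
\widetilde{L}_a f &:= -\tfrac{5}{2} f(e_a) + 4 f(2 e_a) - \tfrac{3}{2} f(3 e_a), \\
\widetilde{D}_{aa} f &:= f(e_a) - 2 f(2 e_a) + f(3 e_a),
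\end{align*}
and keeping $D_{ab}$ for $a \neq b$. Let $\Pi$ and $P_n$ be the matrices of the probabilities and of their estimates. The next result is Theorem~3 of \citet{va21}, whose proof is omitted there.

\begin{theorem}\label{theo:sparse}
In the zero-inflated model, $S_h = \tau^2 U_h \Lambda_h U_h'$ for $h = 1, 2$, and $S_{n1} - S_1$, $S_{n2} - S_2$, $t_n^2 - \tau^2$, $M_n - \mu$ and $P_n - \Pi$ are all $\mathcal{O}_p(1/\sqrt{n})$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Like its two predecessors, our proof has to identify the parameters, control the sample moments and pass through the logarithm. The table shows what each proof uses for these tasks.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{4.1cm}|p{4.1cm}|p{3.4cm}}
 & \citet{va21} & \citet{xiao21} & This work \\
\hline
Identification & three moment formulas & three moment formulas & one moment formula \\
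Sample moments & multivariate central limit theorem & polynomial tail bounds for three families & Chebyshev's inequality, once \\
Logarithm & delta method for two maps & mean value theorem and lower bounds on moments & $e^{\varepsilon} \geq 1 + \varepsilon$ \\
\end{tabular}
\end{center}

The longer argument of \citet{xiao21} does yield something that ours does not, namely tails of every polynomial order. These matter when the dimension grows quickly with $n$, but they are not needed for root-$n$ consistency.

Finally, the Kronecker structure enters our proof only when the entries $\sigma_{ab}$ are averaged. The proof therefore applies also to count tensors, an extension suggested by \citet{va21}. If $\Sigma = \tau^2 \Gamma_q \otimes \cdots \otimes \Gamma_1$ with $\tr(\Gamma_h) = p_h$, then $\tau^2 (\Gamma_h)_{jk}$ is the average of $\sigma_{ab}$ over the pairs of cells that have the indices $j$ and $k$ in mode $h$ and agree in all other modes. The same average of $D_{ab} K_n$ estimates it at the rate $1/\sqrt{n}$.

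\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Conditioning on $Z$ gives $\E (x)_\alpha = \E \exp(\alpha' w)$, that is,
\begin{equation}\label{eq:key}
K(\alpha) = \alpha' m + \tfrac{1}{2} \alpha' \Sigma \alpha \qquad \text{for every } \alpha.
\end{equation}
Thus every polynomial in $x$ is integrable, and $V < \infty$. Also by \eqref{eq:key}, $L_a K = m_a$ and $D_{ab} K = \sigma_{ab}$. Averaging $\sigma_{(j,\ell)(k,\ell)} = \tau^2 (\Gamma_1)_{jk} (\Gamma_2)_{\ell \ell}$ over $\ell$ gives $S_1 = \tau^2 \Gamma_1$, as $\tr(\Gamma_2) = p_2$. Symmetrically $S_2 = \tau^2 \Gamma_2$, and so $t^2(K) = \tau^2$. Hence $T(K) = \theta$.

The ratio $R_n(\alpha) := \exp\{ K_n(\alpha) - K(\alpha) \}$ is the mean of the $n$ independent variables $(x_i)_\alpha / \E (x)_\alpha$, each with expectation $1$ and variance $v_\alpha$. By Chebyshev's inequality, outside an event of probability at most $\sum_{\alpha \in \A} 4 v_\alpha/(n \varepsilon^2) = 4V/(n \varepsilon^2)$, we have for all $\alpha \in \A$ that
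\[
e^{-\varepsilon} \leq \frac{1}{1 + \varepsilon} \leq 1 - \frac{\varepsilon}{2} \leq R_n(\alpha) \leq 1 + \frac{\varepsilon}{2} \leq e^{\varepsilon},
\]
and so $|K_n - K| \leq \varepsilon$ on $\A$. Each entry of $\theta_n - \theta = T(K_n - K)$ is then at most $3 \varepsilon$ in absolute value, being either a term $L_a(K_n - K)$ or a convex combination of terms $D_{ab}(K_n - K)$. This proves \eqref{eq:bound}. Taking $\varepsilon = c/\sqrt{n}$ gives $\Prob(\sqrt{n} \| \theta_n - \theta \|_\infty > 3c) \leq 4V/c^2$ for all $c > 0$ and $n \geq c^2$, which is the claimed rate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Since $V < \infty$, the multivariate central limit theorem shows that $\sqrt{n} (R_n(\alpha) - 1)_{\alpha \in \A}$ converges in distribution to a centered normal vector $G$ with the covariances
\begin{equation}\label{eq:rawcov}
\E \{ (x)_\alpha (x)_\beta \} \, e^{- K(\alpha) - K(\beta)} - 1.
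\end{equation}
For $u > 0$, the inequalities $1 - 1/u \leq \log u \leq u - 1$ give $|\log u - (u - 1)| \leq (u - 1)^2/u$. Hence $\sqrt{n} (K_n - K) = \sqrt{n} (R_n - 1) + o_p(1)$ on $\A$, and the convergence follows from Slutsky's lemma and the linearity of $T$.

It remains to evaluate \eqref{eq:rawcov}. For an integer $u \geq 0$, the product $(u)_r (u)_s$ counts the pairs of repetition-free lists of lengths $r$ and $s$ from a set of size $u$. Of these pairs, $\binom{r}{k} \binom{s}{k} k! \, (u)_{r + s - k}$ have exactly $k$ elements in common. Summing over $k$ and multiplying over the cells, we get
\[
(x)_\alpha (x)_\beta = \sum_\kappa \binom{\alpha}{\kappa} \binom{\beta}{\kappa} \kappa! \, (x)_{\alpha + \beta - \kappa}.
\]
Taking expectations turns \eqref{eq:rawcov} into \eqref{eq:cov}, because by \eqref{eq:key},
\[
K(\alpha + \beta - \kappa) - K(\alpha) - K(\beta) = (\alpha - \kappa)' \Sigma (\beta - \kappa) - K(\kappa). \qedhere
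\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sparse}]
For $\xi \in \{0, 1\}$ and $r \geq 1$, we have $(\xi u)_r = \xi (u)_r$. By independence, \eqref{eq:key} therefore becomes
\[
K(\alpha) = \sum_{a:\, \alpha_a > 0} \log \pi_a + \alpha' m + \tfrac{1}{2} \alpha' \Sigma \alpha,
\]
and again every $v_\alpha$ is finite. For $a \neq b$, the new terms cancel in $D_{ab} K$, leaving $\sigma_{ab}$. Substituting $K(r e_a) = \log \pi_a + r m_a + r^2 \sigma_{aa}/2$ for $r = 1, 2, 3$ gives
\[
B_a K = \log \pi_a, \qquad \widetilde{L}_a K = m_a, \qquad \widetilde{D}_{aa} K = \sigma_{aa}.
\]
Averaging identifies $S_1$, $S_2$ and $\tau^2$ as before.

Now add the multi-indices $3 e_a$ to $\A$. The absolute values of the coefficients of $B_a$, $\widetilde{L}_a$ and $\widetilde{D}_{aa}$ sum to $7$, $8$ and $4$, respectively. So the second paragraph of the proof of Theorem~\ref{theo:main} applies with $8 \varepsilon$ in place of $3 \varepsilon$. Outside the same exceptional event, $|B_a K_n - \log \pi_a| \leq 7 \varepsilon$ for all $a$, whence $\| P_n - \Pi \|_\infty \leq e^{7 \varepsilon} - 1$. Taking $\varepsilon = c/\sqrt{n}$ completes the proof.
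\end{proof}

\end{document}
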